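# An Approximation Scheme for Cube Partitioning on Heterogeneous Platforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributing a product of square matrices over processors of unequal speeds amounts to splitting a cube into zones of given volumes. The cost of a zone is half the surface of the smallest cuboid that contains it. Beaumont, Eyraud-Dubois and Lambert obtained the approximation ratio $5/6^{2/3}\simeq1.51$ for the total cost. We lower this ratio to $1+\varepsilon$, for every $\varepsilon>0$ and for cubes of every fixed dimension $d\ge3$. With $n$ zones, the algorithm uses $O(n\log n)+F(d,\varepsilon)$ arithmetic operations, where $F$ is computable but very large. We reach the same ratio when a zone is charged the total area of its projections, which is the exact amount of data it accesses. For the covering-cuboid cost in dimension 3, we also rule out a fully polynomial scheme unless P = NP, and we give a simple $O(n\log n)$ algorithm that keeps every zone within $4/3$ of its own lower bound.

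## 1 Introduction

The classical product of two $N\times N$ matrices consists of $N^3$ updates $C_{i,j}\leftarrow C_{i,j}+A_{i,k}B_{k,j}$, which can be viewed as the points of a cube. A processor in charge of a zone of this cube needs the entries of $A$, $B$ and $C$ given by the three projections of the zone. On a heterogeneous platform, the processor speeds dictate the volumes of the zones. Their shapes remain free, and they determine the communications.

Beaumont, Eyraud-Dubois and Lambert [5] formalized this problem by charging each zone half the surface of its covering cuboid. Their algorithm 3D-NRRP partitions a cube within a factor $5/6^{2/3}\simeq1.51$ of the optimum. They asked whether such a result extends to higher dimensions.

Our main result, Theorem 3, is a $(1+\varepsilon)$-approximation for the cube in every fixed dimension $d\ge3$. It holds both for the cost of [5] and for the sum of the projections. In both cases the guarantee is relative to all partitions, including those with scattered or interleaved zones.

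The difficulty is that the cube must be filled exactly. If small zones are moved to a convenient place, other zones must fill the holes they leave, and a hole of negligible volume can enlarge a covering cuboid or a projection considerably. For covering cuboids, we show that a few zones can be enlarged cheaply so as to carry volume between any two places. For projections, we resample the partition on a random grid that misses the holes.

The scheme is too slow in $\varepsilon$ for practical use. We therefore also give a variant of 3D-NRRP with the same running time and a ratio below $4/3$.

### Related Works

In dimension 2, partitioning a square into rectangles of given areas with least total perimeter was shown to be NP-complete in [3], together with a $1.75$-approximation. Nagamochi and Abe [13] obtained $1.25$ by recursive cutting, and Mohammadi and Behroozi [12] obtained $1.203$. With non-rectangular zones, the ratio $2/\sqrt3$ is achieved in [4]. A survey is given in [2], and an experimental study in [7].

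In dimension 3, we know of no ratio better than that of [5]. Two recent works treat more general settings, with guarantees up to constant factors. Frisk and Koutris [8] cover a cube with boxes to evaluate joins on heterogeneous machines. Voinov [15] partitions metric spaces into parts of prescribed measure and small diameter.

Several of our tools are borrowed. The two splitting modes of Section 4 come from [4, 5], which build on [13]. The reduction from cube packing follows [5] and the planar reduction of [6]. Separating large, intermediate and small items is standard in packing schemes [1]. Our two random constructions adapt randomized rounding [14] and the sampling used in property testing [9].

### Paper Outline

Section 2 defines the two costs and collects elementary facts. Section 3 excludes a fully polynomial scheme. Section 4 presents the $4/3$-approximation and Section 5 the approximation scheme. Section 6 lists remaining questions.

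## 2 General Context

Fix $d\ge3$, and let $Q=[0,1]^d$ and $\alpha=(d-1)/d$. Cuboids are axis-parallel and $|P|$ denotes volume. Two sets *overlap* if their intersection has positive volume.

**Definition 1.** Let $P$ be a bounded Borel set, and let $\ell_1,\dots,\ell_d$ be the sides of its *covering cuboid*, the smallest closed cuboid containing it. Let $\pi_j$ be the projection that forgets coordinate $j$. We set
$$Hs(P)=\sum_{j}\prod_{k\ne j}\ell_k,\qquad Ps(P)=\sum_j|\pi_j(P)|.$$

**Problem 1.** Let $c\in\{Hs,Ps\}$. Given positive volumes $v_1,\dots,v_n$ of sum 1, find Borel sets $P_i$ with $|P_i|=v_i$ and $\bigcup P_i=Q$ that minimize $\sum c(P_i)$.

We write $OPT_c$ for the infimum. For $d=3$, $c=Hs$ and connected polyhedral zones, this is the problem approximated in [5]. Our algorithms for $Hs$ return connected polyhedra, so their guarantees also hold under that restriction.

We sort the volumes so that $v_1\ge\dots\ge v_n$. Running times count arithmetic operations, comparisons and root extractions. Constants in $O(\cdot)$ depend only on $d$.

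The Loomis–Whitney inequality [10] and the AM–GM inequality give
$$d\,|P|^\alpha\le Ps(P)\le Hs(P).\tag{1}$$
Every partition therefore costs at least $LB=d\sum_i v_i^\alpha\ge d$. We write $LB_{>k}=d\sum_{i>k}v_i^\alpha$ and $\mu_k=\sum_{i>k}v_i$.

Suppose that some partition costs at most $H$. Then $\sum v_i^\alpha\le H$. For all $\sigma>0$ and all numbers $0\le a_i\le v_i$, it follows that
$$\sum_{i:\,a_i<\sigma}a_i\le H\sigma^{1/d},\qquad \#\{i:v_i\ge\sigma\}\le H\sigma^{-\alpha},\qquad v_1\ge H^{-d}.\tag{2}$$

When $1/\gamma$ is an integer, the *$\gamma$-grid* is the subdivision of $Q$ into cubes of side $\gamma$. *Rounding* a cuboid to this grid replaces it by the union of the grid cubes it overlaps. Each side grows by at most $2\gamma$. Hence the volume grows by at most $2d\gamma$, and $Hs$ by at most $2d^2\gamma$.

We also use *Hall's condition*. A set $W$ of volume $\sum u_i$ can be split, up to null sets, into parts of volumes $u_i$ contained in given sets $E_i$ if and only if
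$$\Big|W\cap\bigcup_{i\in S}E_i\Big|\ge\sum_{i\in S}u_i\quad\text{for every index set }S.\tag{3}$$
This is the max-flow min-cut theorem, applied to the regions of the Venn diagram of the $E_i$.

## 3 Hardness of Approximation

**Theorem 1.** *For $d=3$ and $c=Hs$, Problem 1 has no fully polynomial-time approximation scheme unless P = NP.*

*Proof.* Lu, Chen and Cha [11] proved that it is strongly NP-hard to decide whether cubes of given integer sides $s_i$ have an axis-parallel packing in $[0,S]^3$. We may thus take the integer $S$ to be polynomially bounded, and assume $\sum s_i^3\le S^3$.

Add unit cubes until the total volume is $S^3$, so that $n\le S^3$. We work in $[0,S]^3$ with volumes $s_i^3$, and set $\zeta=1/(4S^3)$ and $\delta=\zeta^3/(2S)$.

If the original cubes can be packed, round their coordinates down to integers and fill the gaps with the unit cubes. This partition costs $LB$.

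Conversely, suppose that a partition costs at most $LB+\delta$. By (1), each covering cuboid $B_i$ satisfies $Hs(B_i)\le3s_i^2+\delta$, and so
$$|B_i|\le(s_i^2+\delta/3)^{3/2}\le s_i^3+\delta S.$$
If $B_i$ has a side $s_iy^2$ with $y\le1$, then $|B_i|\ge s_i^3$ gives
$$Hs(B_i)\ge s_i^2(y^{-2}+2y)\ge3s_i^2+3s_i^2(1-y)^2.$$
Every side of $B_i$ is therefore at least $s_i-2\sqrt\delta\ge s_i-\zeta$.

For $i\neq j$ we have $|B_i\cap B_j|\le2\delta S=\zeta^3$. Along some axis, the extents of $B_i$ and $B_j$ thus share a length at most $\zeta$. Up to exchanging $i$ and $j$, their lower coordinates on this axis satisfy $x_i+s_i\le x_j+2\zeta$. We then say that $i$ *precedes* $j$ on this axis.

This relation is acyclic, since $x_i<x_j$. Along any chain, the $s_i$ sum to at most $S+2n\zeta<S+1$, hence to at most $S$. On each axis, give cube $j$ a lower coordinate equal to the largest total length of a chain preceding it. This is a packing.

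Since $LB\le3S^3$, an approximation with $\varepsilon=\delta/(3S^3)$ decides the packing problem. ∎

## 4 A Fast Approximation Algorithm

In this section $d=3$. 3D-NRRP keeps the aspect ratio of its cuboids at most 3. Its worst zones are $1\times3\times3$ cuboids with a third of their volume removed. We use a larger family of shapes, which allows thinner slices to be cut from flat cuboids.

### 4.1 Presentation and correctness

A cuboid with sides $w\le h\le l$ is *admissible* if
$$l\le3h\quad\text{and}\quad hl\le9w^2.$$
In particular $h\le3w$. Its *threshold* is $A=(wh)^{3/2}/3$, which is at most a third of its volume.

**Algorithm 1.** The input is an admissible cuboid $B$ and volumes $v_1\ge\dots\ge v_n$ of sum $|B|$.

1. If $n=1$, return $B$. Otherwise let $x=|B|-v_1$.
2. If $x\ge A$, let $k$ be the first index with $v_1+\dots+v_k\ge A$. Cut $B$ across its longest side into one piece for $v_1,\dots,v_k$ and one for the other volumes. Recurse on both.
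3. If $x<A$, place a cuboid $B'$ of volume $x$ in a corner of $B$. Take a cube if $x\le w^3$. Otherwise take the shape $w\times w\times x/w^2$, with its last side along $l$. Give $B\setminus B'$ to $v_1$ and recurse on $B'$.

With prefix sums and binary search, the running time is $O(n\log n)$.

**Lemma 1.** *Every recursive call receives an admissible cuboid, and every zone is a connected polyhedron.*

*Proof.* In Step 2 both pieces have volume at least $A$. This is clear if $k=1$. If $k>1$, then $v_k\le v_1<A$, so the first piece has volume less than $2A\le|B|-A$. Each piece therefore has sides $w,h,t$ with $\sqrt{wh}/3\le t\le l$.

- If $t\ge h$, then $t\le3h$ and $ht\le9w^2$.
- If $w\le t\le h$, then $h\le3t$ and $th\le9w^2$.
- If $t\le w$, then $h\le3w$ and $wh\le9t^2$.

In each case the piece is admissible.

In Step 3 we have $x<A\le w^2h/\sqrt3$. All sides of $B'$ are thus smaller than $h$, and the shortest is at most $w$. Hence $B'$ fits in $B$ and leaves a connected complement. It is admissible because $x/w^2<3w$. ∎

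### 4.2 Approximation Ratio

**Theorem 2.** *On a cube, or on any admissible cuboid, every zone $P_i$ returned by Algorithm 1 satisfies*
$$\frac{Hs(P_i)}{3v_i^{2/3}}\le\frac5{(9-\sqrt3)^{2/3}}<\frac43.$$
*By (1), Algorithm 1 is therefore a $4/3$-approximation for both costs.*

*Proof.* Each zone lies in an admissible cuboid $B$ and has volume at least $|B|-A$. After scaling to $w=1$, its ratio is at most
$$f(h,l)=\frac{h+l+hl}{3\,(hl)^{2/3}\big(1-\sqrt h/(3l)\big)^{2/3}}.$$

The function $\log f$ is convex in $(\log h,\log l)$. Indeed, the logarithm of a sum of exponentials is convex, and so is $z\mapsto-\log(1-e^z)$ for $z<0$. In these coordinates the admissible shapes form a quadrilateral, so the maximum is attained at one of its vertices.

| $(h,l)$ | $(1,1)$ | $(1,3)$ | $(\sqrt3,3\sqrt3)$ | $(3,3)$ |
|---|---|---|---|---|
| $f(h,l)$ | $1.310\ldots$ | $1.213\ldots$ | $1.301\ldots$ | $1.332\ldots$ |

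The last value is $5/(9-\sqrt3)^{2/3}$. ∎

**Remark.** No algorithm can guarantee the ratio $5/4$ for every zone. A zone of volume $v$ whose covering cuboid has three, two or one sides of length 1 costs at least $3$, $1+2v$ or $v+2\sqrt v$, respectively. For the respective volumes $0.71$, $0.25$ and $0.04$, these costs exceed $\frac54\cdot3v^{2/3}$. With ratio $5/4$, the three covering cuboids of this instance would contain at most $4+2+1$ of the 8 corners of $Q$.

## 5 Approximation Scheme

**Theorem 3.** *Fix $d\ge3$ and $c\in\{Hs,Ps\}$. For every $\varepsilon>0$, a partition of $Q$ of cost at most $(1+\varepsilon)OPT_c$ can be found deterministically in $O(n\log n)+F(d,\varepsilon)$ operations, where $F$ is computable. Each zone is a finite union of cuboids. For $c=Hs$, each zone is connected.*

It suffices to reach the ratio $1+O(\varepsilon)$ for $\varepsilon\le1/20$.

### 5.1 Presentation and correctness

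The algorithm gathers all but a bounded number of zones in one small cube, and finds the others by enumeration. The following lemma fills the small cube. It also settles the instances where $LB$ is large.

**Lemma 2.** *There is a computable constant $\Gamma=\Gamma(d,\varepsilon)$ with the following property. Given a cuboid $B$ and $n$ sorted volumes of sum $|B|$, one can partition $B$ in time $O(n)$ into cuboids of these volumes, at a total cost of at most*
$$Hs(B)+(1+\varepsilon)LB+\Gamma|B|^\alpha.$$

*Proof.* Cutting a cuboid in two adds the area of the cut to the total cost. We bound the total area of the cuts.

Let $\beta=\varepsilon/2$ and form classes $r=0,1,\dots$ greedily. Class $r$ consists of the largest remaining volume $w_r$ and all remaining volumes that are at least $w_r/(1+\beta)$. Thus $w_r\le|B|(1+\beta)^{-r}$.

*Separating the classes.* Detach the classes in order, each time cutting the remaining cuboid across its longest side. When class $r$ is detached, this cuboid has volume $V_r\le w_r^{1/d}LB$, and the cut has area at most $V_r^\alpha$. Let $b=\sum_{r\ge0}(1+\beta)^{-r\alpha/d}$. By the weighted AM–GM inequality, these cuts have total area at most
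$$LB^\alpha\big(b^d|B|^\alpha\big)^{1/d}\le\beta LB+\beta^{1-d}b^d|B|^\alpha.$$

*Cutting one class.* Consider a class with smallest volume $u$, in a cuboid of sides $a_j$ and volume $V$. Let $n_j=\lceil a_ju^{-1/d}\rceil$. The class has at most $V/u\le\prod n_j$ members, so they can be given distinct labels in $\prod_j\{1,\dots,n_j\}$.

Cut across axis 1 according to the first entry of the labels, giving each slab the total volume of its members. Cut each slab across axis 2 according to the second entry, and so on.

At stage $j$, a piece of volume $V'$ receives at most $n_j-1\le a_ju^{-1/d}$ cuts, each of area $V'/a_j$. The total area over all stages is at most $dVu^{-1/d}\le(1+\beta)\,d\sum v_i^\alpha$, where the sum runs over the class.

Summing over the classes proves the lemma with $\Gamma=\beta^{1-d}b^d$. ∎

**Definition 2.** A *plan* of order $k\geq 1$ and resolution $M$ consists of:

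- a cube $D\subset Q$ of volume $\mu_k$, whose lowest corner is a vertex of the $1/M$-grid ($D$ is empty if $k=n$);
- *territories* $T_1,\dots,T_k$, each a union of cells. The *cells* are the cuboids into which $Q\setminus D$ is cut by the hyperplanes of the grid and of the facets of $D$.

Territories may overlap. A territory is *connected* if its cells are connected through common facets. The plan is *feasible* if $Q\setminus D$ can be split into zones of volumes $v_1,\dots,v_k$, each inside its territory. Its *value* is $\sum_{i\le k}c(T_i)+LB_{>k}$.

Feasibility is a flow problem between cells and zones. Given a flow, slicing each cell into slabs yields zones of cost at most $\sum c(T_i)$. The next lemma makes the zones connected.

**Lemma 3.** *From a feasible plan with connected territories, one can build a partition of $Q\setminus D$ into connected polyhedra of volumes $v_1,\dots,v_k$, with total $Hs$ at most $\sum Hs(T_i)+2d^2k/M$. The time depends only on $d$, $k$ and $M$.*

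*Proof.* Let $T_i^+$ be $T_i$ together with the cells that share a facet with it. This adds at most $2d^2/M$ to $Hs(T_i)$.

For every nonempty proper subset $S$ of $\{1,\dots,k\}$, condition (3) is now strict. Indeed, the cells of $Q\setminus D$ are connected, so $\bigcup_ST_i$ either gains a cell or was already all of $Q\setminus D$.

Choose disjoint closed intervals $J_1,\dots,J_k\subset(0,1/(2k))$. In each cell of $T_i^+$, with coordinates rescaled to $[0,1]^d$, reserve for zone $i$ the *cross* of points having at least $d-1$ coordinates in $J_i$. Crosses of different zones are disjoint because $d\ge3$. The crosses of zone $i$ join through common facets and form a connected set.

Take the intervals short enough that the crosses fill less than half of each cell. Also make their total volume smaller than $v_k$ and than every slack in the strict inequalities above. Then (3) holds for the unreserved space and the remaining demands, and we compute a corresponding flow.

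Slice each cell across axis 1 to distribute its unreserved space according to the flow, starting with the largest share. The first slab has relative thickness at least $1/(2k)$, so no cut falls in an interval $J_i$.

Each slab remains connected when the crosses are removed. To see this, move the coordinates of a point just outside the intervals, one at a time; the point never enters a cross. Two points with no coordinate in an interval can then be joined by changing one coordinate at a time.

Finally, the cross of the owner of a slab runs through it along axis 1. Every zone is therefore connected. ∎

The approximation ratio rests on the following statement, proved in Sections 5.2 and 5.3.

**Proposition 1.** *Given $\varepsilon$, $H\ge1$ and $\mu^*\in(0,1)$, one can compute $k^*$ and $M^*$ with the following property. Suppose that an instance has a partition of cost $Z\le H$, and let $M\ge M^*$ be a power of two. Then there is a feasible plan of resolution $M$ and order $k\le k^*$, with $\mu_k\le\mu^*$ and value at most $(1+O(\varepsilon))Z$. For $c=Hs$, its territories are connected.*

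**Algorithm 2.** Let $L=(d+\Gamma)/\varepsilon$, $H=2L$ and $\mu^*=L^{-1/\alpha}$. Let $M$ be the least power of two that is at least $\max(M^*,k^*/\varepsilon)$.

1. If $LB\ge L$, partition $Q$ by Lemma 2 and stop.
2. Enumerate the plans of resolution $M$ with $k\le\min(k^*,n)$ and $\mu_k\le\mu^*$. For $c=Hs$, keep only those with connected territories. Select a feasible plan of least value.
3. Build zones $1,\dots,k$ by Lemma 3 if $c=Hs$, and by slicing the cells if $c=Ps$.
4. Partition $D$ among the other zones by Lemma 2.

*Proof of Theorem 3, assuming Proposition 1.* Lemma 2 partitions $Q$ at cost at most $\varepsilon L+(1+\varepsilon)LB$. If $LB\ge L$, this is at most $(1+2\varepsilon)OPT_c$.

Otherwise, the same bound shows that some partition has cost $Z\le(1+\varepsilon)OPT_c\le H$. The selected plan thus has value at most $(1+O(\varepsilon))OPT_c$. Step 3 costs at most $\sum c(T_i)+2d^2\varepsilon$. Step 4 costs at most
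$$(1+\varepsilon)LB_{>k}+(d+\Gamma)\mu_k^\alpha\le(1+\varepsilon)LB_{>k}+\varepsilon.$$
Since $OPT_c\ge d$, the ratio is $1+O(\varepsilon)$.

Sorting and computing all $\mu_k$ and $LB_{>k}$ takes time $O(n\log n)$. Steps 1 and 4 take linear time. The time of Steps 2 and 3 depends only on $d$ and $\varepsilon$. ∎

### 5.2 Approximation Ratio for Covering Cuboids

Let $(P_i)$ be a partition with $\sum Hs(P_i)=Z\le H$, and let $B_i$ be the covering cuboid of $P_i$. Given $\gamma$, extend $B_i$ by $\gamma$ in all directions within $Q$, and round the result to the $\gamma$-grid. Call this cuboid $B_i^+$. It contains every grid cube overlapping $B_i$, and every grid cube sharing a facet with such a cube.

Replacing every $B_i$ by $B_i^+$ may be very expensive, because some cuboids may be long and thin. The next lemma shows that we can afford it for a subfamily that is present everywhere in $Q$.

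Let $\kappa=d5^{d-1}$. Choose an integer $N$ with $H2^{-N}\le\varepsilon$ and $12\kappa H(4dN)^\alpha\le\varepsilon N$, which is possible since $\alpha<1$. Set $\theta=\big(4^{-dN}/(2H)\big)^d$, and note that $\theta\le\varepsilon$.

**Lemma 4.** *There exist $\gamma=2^{-t}$, with $N<t\le2N$, and an index set $R$ such that:*

*(a) $R$ contains every $i$ for which all sides of $B_i$ are at least $\gamma$;*

*(b) every cube $C$ of the $\gamma$-grid satisfies $|P_i\cap C|\ge\theta$ for some $i\in R$;*

*(c) $\sum_{i\in R}\Delta_i\le\varepsilon$, where $\Delta_i=Hs(B_i^+)-Hs(B_i)$.*

*Proof.* Let $K=4dN$ and fix $t$ for the moment. If $B_i$ has sides $\ell_1\le\dots\le\ell_d$, put
$$\varphi_i=\prod_j\min(1,\ell_j/\gamma).$$
Include each $i$ in $R$ independently, with probability $p_i=\min(1,K\varphi_i)$. Property (a) always holds.

*Property (b).* Fix a grid cube $C$ and let $a_i=|P_i\cap C|\le\varphi_i\gamma^d$. By (2), the values $a_i<\theta$ sum to at most $H\theta^{1/d}\le\gamma^d/2$. The indices with $a_i\ge\theta$ therefore satisfy $\sum\varphi_i\ge1/2$.

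The probability that none of them is chosen is at most $e^{-K/2}$. By the union bound, (b) fails with probability at most $4^{dN}e^{-2dN}<1/2$.

*Property (c).* Fix $i$, and let $A_i=\ell_2\cdots\ell_d\le Hs(B_i)$ and $u=\gamma/\ell_2$. The sides of $B_i^+$ are at most $\ell_j+4\gamma$. When all sides grow by $4\gamma$, the largest facet has the largest increase. Hence
$$\Delta_i\le d\Big(\prod_{j\ge2}(\ell_j+4\gamma)-A_i\Big)\le dA_i\big((1+4u)^{d-1}-1\big)\le\kappa A_i\max(u,u^{d-1}).$$
The first of these inequalities also gives
$$\varphi_i\Delta_i\le\kappa\,\varphi_i\prod_{j\ge2}\max(\ell_j,\gamma)=\kappa A_i\min(1,\ell_1/\gamma)\le\kappa A_i/u.$$
Together, they yield
$$p_i\Delta_i\le\kappa A_i\min\big(\max(u,u^{d-1}),\,K/u\big).$$

As $t$ varies, $u$ follows a geometric progression of ratio $1/2$. The ranges $u\le1$, $1<u\le K^{1/d}$ and $u>K^{1/d}$ contribute at most $2$, $2K^\alpha$ and $2K^\alpha$ to the sum of these minima. Consequently
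$$\sum_{t=N+1}^{2N}\sum_ip_i\Delta_i\le6\kappa HK^\alpha\le\varepsilon N/2.$$
For some $t$, the expectation of $\sum_{i\in R}\Delta_i$ is at most $\varepsilon/2$. For this $t$, property (c) fails with probability at most $1/2$, by Markov's inequality. Some outcome thus satisfies all three properties. ∎

*Proof of Proposition 1 for $c=Hs$.* Take $\gamma$ and $R$ from Lemma 4, and let $\sigma_1=(\theta/H)^d\le\theta$. Call a zone *heavy* if $v_i\ge\sigma_1$. By (2), the other zones have total volume at most $\theta$.

A heavy zone is a *relay* if its index is in $R$, and is *fixed* otherwise. Fixed zones will not move. By (a), each of their covering cuboids has a side less than $\gamma$, so these cuboids have total volume at most $\gamma H\le\varepsilon$.

**Placing $D$.** Choose $g\le4^{-N}$, with $1/g$ a power of two, such that $2dgH\sigma_1^{-\alpha}\le1/2$. Rounded to the $g$-grid, the covering cuboids of the fixed zones have total volume at most $\varepsilon+1/2<1$. Some cube $G$ of that grid therefore overlaps none of them.

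Choose $\sigma_2\le\sigma_1$ with $H\sigma_2^{1/d}\le\min\big((g/2)^d,\mu^*\big)$. Let $k$ be the number of volumes that are at least $\sigma_2$. By (2), $k\le k^*:=\lceil H\sigma_2^{-\alpha}\rceil$ and $\mu_k\le\min\big((g/2)^d,\mu^*\big)$.

Place the lowest corner of $D$ at offset $(g/4,\dots,g/4)$ from that of $G$. Then $D$ lies in the interior of $G$.

**Moving the intermediate zones.** Treat the indices with $\sigma_2\le v_i<\sigma_1$ one at a time. Let $q=\lfloor((1-3\varepsilon)/v_i)^{1/d}\rfloor$. Since $v_i^{1/d}\le\varepsilon$, we have $1/q\le v_i^{1/d}/(1-4\varepsilon)$.

The cubes of the $1/q$-grid that overlap $G$ have total volume at most $(g+2/q)^d\le(3.5\varepsilon)^d\le\varepsilon$. Remove them from $Q$, together with the fixed zones and the intermediate zones already placed. A volume of at least $1-3\varepsilon$ remains.

Some cube $E_i$ of the $1/q$-grid contains at least $(1-3\varepsilon)/q^d\ge v_i$ of what remains, and we take the new zone $i$ there. The cube $E_i$ does not overlap $G$, and
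$$Hs(E_i)\le(1+O(\varepsilon))\,d\,v_i^\alpha.$$

**Refilling with the relays.** Let $W$ be the union of the original relay zones. Let $W'$ be the complement in $Q$ of $D$, the fixed zones and the new intermediate zones. Then $|W'|=|W|$ and $|W\setminus W'|\le\theta$. The zones provided by (b) are heavy, so $|W\cap C|\ge\theta$ for every cube $C$ of the $\gamma$-grid.

We check (3) for $W'$ and the cuboids $B_i^+$ of the relays. Let $S$ be a nonempty set of relays. Let $U$ be the union of the cubes of the $\gamma$-grid that overlap some $B_i$ with $i\in S$.

If $U=Q$, the condition is immediate. Otherwise, some grid cube $C$ outside $U$ shares a facet with a cube of $U$. Then $\bigcup_SB_i^+$ contains $U\cup C$, and
$$\Big|W'\cap\bigcup_{i\in S}B_i^+\Big|\ge|W\cap U|+|W\cap C|-\theta\ge\sum_{i\in S}v_i.$$
The relays can therefore share $W'$, each staying inside its cuboid $B_i^+$.

**The plan.** Put $E_i=B_i$ for fixed zones and $E_i=B_i^+$ for relays. Every $E_i$ with $i\le k$ either contains $G$ or does not overlap it. For relays, this holds because the $g$-grid refines the $\gamma$-grid.

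Let $M^*=\max(4/g,k^*/\varepsilon)$. Rounding the $E_i$ to the $1/M$-grid preserves this alternative. Removing $D$ from the rounded cuboids thus gives connected territories, and the plan is feasible by construction. By (c) and (1), its value is at most
$$\sum_{i\text{ heavy}}Hs(P_i)+\varepsilon+(1+O(\varepsilon))\sum_{i\text{ not heavy}}d\,v_i^\alpha+2d^2\varepsilon\le(1+O(\varepsilon))Z.$$
The choices of $N,\theta,\sigma_1,g,\sigma_2$ depend only on $d,\varepsilon,H,\mu^*$, and so do $k^*$ and $M^*$. ∎

### 5.3 Approximation Ratio for Projections

*Proof of Proposition 1 for $c=Ps$.* Let $(P_i)$ be a partition with $\sum Ps(P_i)=Z\le H$. We may assume that its zones are disjoint.

**Choice of scales.** Let $\sigma_0=(\mu^*/H)^d$. By (2), $\sigma_0\le H^{-d}\le v_1$. Given $\sigma_r$, put $k_r=H\sigma_r^{-\alpha}$. Choose in turn powers of two $1/\lambda_r\ge2$ and $m_r$, and then $\sigma_{r+1}<\sigma_r$, such that
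$$dk_r\lambda_r^{d-1}\le\varepsilon,\qquad\frac{dk_r}{m_r\lambda_r^{2d}\sigma_r^2}\le\frac\varepsilon4,\qquad m_r^dH\sigma_{r+1}^{1/d}\le\min\Big(\frac\varepsilon4,\lambda_r^d\Big).\tag{4}$$

Let $\rho=\lceil(2H)^{d-1}/\varepsilon\rceil$. For some $r<\rho$, the zones with $\sigma_{r+1}\le v_i<\sigma_r$ have total cost at most $Z/\rho$. Call them *intermediate*, and call the zones with $v_i\ge\sigma_r$ *heavy*. Write $m=m_r$ and $\lambda=\lambda_r$.

Let $k$ count the heavy and intermediate zones. By (2), $k\le k^*:=\lceil H\sigma_\rho^{-\alpha}\rceil$ and $\mu_k\le H\sigma_{r+1}^{1/d}\le\mu^*$.

Let $Y_1$ be the union of $P_1$ and the intermediate zones, and let $Y_i=P_i$ for the other heavy zones. Since $Ps$ is subadditive,
$$Z':=\sum_{i\text{ heavy}}Ps(Y_i)\le Z-LB_{>k}.$$

**Resampling.** Draw independent uniform numbers $\xi_{j,a}\in[0,1]$, for $j\le d$ and $a\le m$. To the cube of index $(a_1,\dots,a_d)$ in the $1/m$-grid, associate the point $(\xi_{1,a_1},\dots,\xi_{d,a_d})$. Let $\widehat Y_i$ be the union of the cubes whose point lies in $Y_i$. We consider three bad events.

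1. Some point lies in no $Y_i$. This has probability at most $m^d\mu_k\le\varepsilon/4$.

2. Some heavy $i$ has $|\widehat Y_i|>(1+\lambda^d)|Y_i|$. The mean of $|\widehat Y_i|$ is $|Y_i|\ge\sigma_r$. Two cubes have independent points unless their indices agree in some position, which holds for at most a fraction $d/m$ of the ordered pairs. The variance of $|\widehat Y_i|$ is therefore at most $d/m$. By Chebyshev's inequality and (4), the event has probability at most $\varepsilon/4$.

3. We have $\sum Ps(\widehat Y_i)>(1+\varepsilon)Z'$. A row of cubes parallel to axis $j$ contributes to $\pi_j(\widehat Y_i)$ only if the common projection of its points lies in $\pi_j(Y_i)$. Hence the mean of $Ps(\widehat Y_i)$ is at most $Ps(Y_i)$. By Markov's inequality, the event has probability at most $1/(1+\varepsilon)<1-\varepsilon/2$.

Fix an outcome that avoids all three events. The sets $\widehat Y_i$ then partition $Q$.

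**Restoring the volumes.** In each cube of the $1/m$-grid, take the subcube of side $\lambda/m$ at its lowest corner. The union $\Lambda$ of these subcubes satisfies $Ps(\Lambda)=d\lambda^{d-1}$. Place $D$ at the origin; by (4), it lies in $\Lambda$. For every heavy $i$,
$$|\widehat Y_i\setminus\Lambda|=(1-\lambda^d)|\widehat Y_i|\le|Y_i|.$$
Since $\sum|Y_i|=1-\mu_k$, we can distribute $\Lambda\setminus D$ so as to complete each $\widehat Y_i\setminus\Lambda$ to volume exactly $|Y_i|$.

**Recovering the intermediate zones.** We now extract the intermediate zones from the first of these sets, one at a time. At every step, what is left of that set has volume at least $v_1\ge H^{-d}$.

For an intermediate $i$, let $q=\lfloor1/(Hv_i^{1/d})\rfloor\ge1$. Some cube $E_i$ of the $1/q$-grid contains at least $H^{-d}/q^d\ge v_i$ of what is left, and we take zone $i$ there. Since $1/q\le2Hv_i^{1/d}$, inequality (1) gives $Ps(E_i)\le(2H)^{d-1}Ps(P_i)$. By the choice of $r$, these cubes cost at most $\varepsilon Z$ in total.

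**The plan.** Let $M^*$ be the maximum of $k^*/\varepsilon$ and the numbers $m_s/\lambda_s$ for $s<\rho$. A heavy zone receives the territory $(\widehat Y_i\cup\Lambda)\setminus D$. An intermediate zone receives $E_i$, rounded to the $1/M$-grid, minus $D$. The plan is feasible by construction, and its value is at most
$$(1+\varepsilon)Z'+dk_r\lambda^{d-1}+\varepsilon Z+2d^2\varepsilon+LB_{>k}\le(1+O(\varepsilon))Z.\qquad∎$$

## 6 Conclusion

Cube partitioning can be approximated within any factor greater than 1 in every fixed dimension $d\ge3$, whether a zone is charged for its covering cuboid or for its projections. For covering cuboids in dimension 3, no such scheme can be fully polynomial unless P = NP. In that dimension, a simple recursion also improves the zone-by-zone guarantee from $1.51$ to $4/3$.

Three questions remain. The first is to reduce $F(d,\varepsilon)$ to a usable size. The second is to extend the scheme to cuboids of arbitrary proportions, which model rectangular matrices. The third is to determine the best zone-by-zone constant for $Hs$ in dimension 3, which lies between $5/4$ and $4/3$.
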